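# Minimax Rate Exponents for $k$NN Local Linear Estimation of the Conditional Distribution Function at Quasi-Polynomially Many Curves

Claude

*Autonomous unpublished manuscript*

**Abstract:** Almanjahie, Chikr Elmezouar, Laksaci and Rachdi studied the $k$NN local linear estimator of a conditional distribution function at one curve, for functional data whose mixing coefficients satisfy $\sum m^a\alpha(m)<\infty$ with $a>2$. We determine how its rate, and the best possible rate, deteriorate when $N$ curves are treated at once. Let $k=\lfloor n^\gamma\rfloor$ and $\log_2N=\frac{a+1}{2}\mu^2\log_2^2n$. We assume strong local dependency in their sense, a nondegenerate local design, and negligible bias on balls of mass of order $k/n$. For $0<\mu<\sqrt{2\gamma-\gamma^2}$, the minimax uniform error is $n^{-\zeta+o(1)}$, where $\zeta=(\gamma-1+\sqrt{1-\mu^2})/2$. A block-median version of their estimator attains this exponent. For $\gamma\ge4/(a+2)$ and $0<\mu<\gamma$, the original estimator has worst-case exponent exactly $\min(\zeta,\gamma-\mu)$. It is therefore optimal up to an explicit value of $\mu$ and polynomially suboptimal beyond it. For $\mu>\gamma$ it is not uniformly consistent over the model.

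**Keywords:** functional mixing data; almost complete convergence; local linear fitting; $k$ nearest neighbors; minimax rate; Grothendieck's theorem

## 1. Introduction

Almanjahie et al. [1] estimate the conditional cumulative distribution function (CCDF) $F(y|x)$ by a linear fit on the distances from $x$ to its $k$ nearest curves. We call this the $k$NN-LLM estimator. Their theory concerns one fixed curve of a polynomially mixing series. Under strong local dependency, their Corollary 2 gives a stochastic term that we read as $\sqrt{\log n/k}$.

Their forecasts evaluate the estimator at a curve determined by the data, which calls for uniform bounds. Nets of infinite-dimensional sets are large: even for analytic curves, a net of mesh $n^{-c}$ has $\exp(\Theta(\log^2n))$ elements [2]. We show that the rate exponent begins to change on exactly this scale, and we compute it.

### 1.1. Related Works

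Local linear fitting on a locating function comes from Barrientos-Marin et al. [3]. Uniform rates for independent curves were obtained in [4] and, for $k$NN weights, in [5]. Ling et al. [6] treat $k$NN regression with mixing curves. The closest uniform result for local linear fitting is that of Matsuoka and Torrent [7], who assume geometric mixing and entropy of order $\log n$.

Under polynomial $\alpha$-mixing, the Fuk–Nagaev inequality [8] has a polynomial remainder, so a union bound covers only polynomially many curves. The bracketing theorems in [9,10] also require polynomial complexity; see [11] for further recent work on strongly mixing empirical processes. Much larger classes can be handled under $\beta$-mixing by coupling [12]. We know of no earlier determination of the rate under polynomial $\alpha$-mixing in the regime studied here.

Several of our tools have earlier sources. Bradley [13] showed that $\alpha$-mixing amounts to $\rho$-mixing outside small sets, and Dehling and Philipp [14] used Grothendieck's inequality to bound covariances. Dyadic recursions are standard for $\rho$-mixing sums [15], as are renewal counterexamples [16,17]. Medians of block means go back to [18] and are applied to $\alpha$-mixing data in [19].

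### 1.2. Contribution

Write $r=a+1$, and define an effective sample size by
$$\log_2^2n_{\rm eff}=\log_2^2n-\tfrac2r\log_2N .$$
Under the conditions of Section 3, and apart from bias, the best uniform error over $N$ curves is $(n_{\rm eff}\,k/n)^{-1/2}$, up to a factor $n^{o(1)}$, as long as this quantity is polynomially small. The lower bound holds for every estimator.

When $k\ge n^{4/(a+2)}$, the $k$NN-LLM estimator pays exactly one further term, $2^{\sqrt{(2/r)\log_2N}}/k$. Block medians remove it. All lower bounds are worst-case statements, and the unfavorable law depends on $n$.

### 1.3. Organization

Section 2 defines the estimators and collects facts on mixing. Section 3 contains the theorems and their proofs. Section 4 compares the estimators and treats particular cases, and Section 5 concludes.

## 2. Methodology

### 2.1. The CCDF and Two Estimators

Let $Z_i=(X_i,Y_i)$ be strictly stationary in $\mathcal F\times\mathbb R$, where $(\mathcal F,d)$ is a separable metric space. Fix $y\in\mathbb R$ and $0<\gamma<1$. Put $k=\lfloor n^\gamma\rfloor$ and $p=k/n$.

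The kernel $K$ is $C^1$ on $[0,1]$, positive on $[0,1)$ and zero outside $[0,1]$. The distribution function $H$ is continuous and symmetric, with a finite second moment. The response bandwidth $\ell$ is the distance from $y$ to its $l$th nearest response, where $l/n\to0$.

For a curve $x$, write $D=d(X,x)$, $D_i=d(X_i,x)$ and $G_x(h,z)=\mathbb P(D\le h,Y\le z)$. Given an estimate $G$ of $G_x$ that is nondecreasing and right-continuous in $h$, set
$$\hat h=\min\{h:G(h,\infty)\ge p\},\qquad e_j(z)=\frac1p\int_{[0,\hat h]}(t/\hat h)^jK(t/\hat h)\,G(dt,z),\qquad s_j=e_j(\infty),$$
$$\mathcal T(G)=\int\frac{s_2e_0(y-\ell v)-s_1e_1(y-\ell v)}{s_0s_2-s_1^2}\,dH(v).$$
We put $\mathcal T(G)=0$ when this is undefined.

- The **$k$NN-LLM estimator** $\widetilde F(y|x)$ is $\mathcal T(G)$ for the empirical distribution function $G$ of the pairs $(D_i,Y_i)$, $i\le n$. It is the intercept of the weighted least squares problem of [1].
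- For the **block-median estimator** $\check F_\tau(y|x)$, take $\lfloor n/m_n\rfloor$ consecutive blocks of length $m_n=\lfloor n^\tau\rfloor$. Apply $\mathcal T$ to the pointwise lower median of the empirical distribution functions of the blocks.

### 2.2. Functional Time Series Framework

Let $\alpha(m)$ and $\rho(m)$ be the strong mixing and maximal correlation coefficients at lag $m$. For closed balls $B(x,h)$, put
$$\phi_x(h)=\mathbb P(X\in B(x,h)),\qquad \Psi_x(h)=\sup_{m\ge1}\mathbb P\big(X_0\in B(x,h),\,X_m\in B(x,h)\big).$$

**Lemma 1.** *Let $\mathcal A,\mathcal B$ be finite $\sigma$-fields with $\alpha(\mathcal A,\mathcal B)\le\alpha$, and let $0<\xi<1$. There are $E\in\mathcal A$ and $E'\in\mathcal B$, each of probability at least $1-\xi$, such that*
$$\mathbb P(A\cap B)\le\mathbb P(A)\mathbb P(B)+8\alpha\xi^{-1}\sqrt{\mathbb P(A)\mathbb P(B)}$$
*whenever $A\in\mathcal A$, $B\in\mathcal B$, $A\subset E$ and $B\subset E'$.*

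**Proof.** Covariance is a bilinear form of norm at most $4\alpha$ for the supremum norms. Grothendieck's theorem [20], whose real constant is less than 2, gives probability measures $\lambda,\lambda'$ on the atoms with
$$|\mathrm{cov}(f,f')|\le8\alpha\|f\|_{L^2(\lambda)}\|f'\|_{L^2(\lambda')}.$$
Let $E$ be the union of the atoms on which $\lambda\le\mathbb P/\xi$. Then $\mathbb P(E^c)\le\xi$. Define $E'$ in the same way and apply the inequality to indicators. □

**Lemma 2** (see [21]). *We have $\alpha\le\rho\le2\sqrt{\varphi}$, where $\varphi$ is the uniform mixing coefficient. If the $\sigma$-fields $\mathcal A_i\vee\mathcal B_i$ are independent, then $\rho(\bigvee\mathcal A_i,\bigvee\mathcal B_i)=\sup_i\rho(\mathcal A_i,\mathcal B_i)$.*

## 3. Results: The Exact Rate Exponents

Fix $a>2$, $r=a+1$, $C_0\ge4$, $0<b\le1$, $\mu\ge0$ and a sequence $\Delta_n\ge0$. Let $\mathcal P_n$ be the class of laws, together with finite sets $S_n\subset\mathcal F$, that satisfy the following conditions.

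**(H1)** $\sum_{m\ge1}m^a\alpha(m)\le C_0$.

**(H2)** Each $x\in S_n$ has a radius $h_x$ with $2p\le\phi_x(h_x)\le C_0p$ and $\Psi_x(h_x)\le C_0p^{(a+1)/a}$.

**(H3)** If $x\in S_n$, $h\le h_x$ and $\phi_x(h)\ge p/2$, then $h>0$ and the moments $\bar s_j=p^{-1}\mathbb E[(D/h)^jK(D/h)]$ satisfy $\bar s_0\bar s_2-\bar s_1^2\ge(\log n)^{-C_0}$.

**(H4)** For $x\in S_n$ and $z,z'\in\mathbb R$, we have $|F(z|x)-F(z'|x)|\le C_0|z-z'|^b$. Moreover, for some number $c_{zx}$,
$$|\mathbb P(Y\le z\mid D)-F(z|x)-c_{zx}D|\le\Delta_n\quad\text{a.s. on }\{D\le h_x\}.$$

**(H5)** $\log_2|S_n|\le\frac r2\mu^2\log_2^2n$.

**Remark 1.** Condition (H1) is condition (2) of [1]. By monotonicity it gives $\alpha(m)\le rC_0m^{-r}$. The bound on $\Psi_x$ is the strong local dependency of their Section 4.3. Condition (H4) is their approximation (1), averaged over spheres as in [22]. Under their Hölder condition (7), it holds with $\Delta_n=C\max_xh_x^{b_1}$.

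We write $W_n=O_{a.co.}(v_n)$ if $\sum_n\sup_{\mathcal P_n}\mathbb P(|W_n|>Cv_n)<\infty$ for some $C$. For an estimator $\hat F$, put
$$\mathrm{Err}(\hat F)=\max_{x\in S_n}|\hat F(y|x)-F(y|x)|.$$
Finally, let
$$\mathrm{Bias}_n=(\log n)^{C_0}\Delta_n+\ell^b,\qquad \zeta=\zeta(\mu)=\frac{\gamma-1+\sqrt{1-\mu^2}}2\quad(\mu\le1).$$

**Theorem 1.** *If $\gamma\ge4/(a+2)$ and $\mu<\gamma$, then for every $\epsilon>0$,*
$$\mathrm{Err}(\widetilde F)=O_{a.co.}\big(\mathrm{Bias}_n+n^{-\zeta+\epsilon}+n^{\mu-\gamma+\epsilon}\big).$$

**Theorem 2.** *If $\mu<\sqrt{2\gamma-\gamma^2}$ and $1-\gamma<\tau<\sqrt{1-\mu^2}$, then for every $\epsilon>0$,*
$$\mathrm{Err}(\check F_\tau)=O_{a.co.}\big(\mathrm{Bias}_n+n^{-(\gamma-1+\tau)/2+\epsilon}\big).$$
*The exponent can thus be brought arbitrarily close to $\zeta$.*

**Theorem 3.** *Let $\mathcal F=C[0,1]$ with the supremum norm, $y=0$, $\Delta_n=0$ and $\epsilon>0$.*

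*(i) If $0<\mu<\sqrt{2\gamma-\gamma^2}$, then*
$$\liminf_n\ \inf_{\hat F}\ \sup_{\mathcal P_n}\ \mathbb P\big(\mathrm{Err}(\hat F)\ge n^{-\zeta-\epsilon}\big)\ge\tfrac12,$$
*where the infimum runs over all estimators.*

*(ii) If $\mu>\gamma/2$, there are laws in $\mathcal P_n$, with $Y_i$ independent of $X_i$, under which the following holds with probability tending to one:*
$$\mathrm{Err}(\widetilde F)\ge n^{\mu-\gamma-\epsilon}\ \text{ if }\mu\le\gamma,\qquad \mathrm{Err}(\widetilde F)\ge c>0\ \text{ if }\mu>\gamma.$$

Throughout the proofs $n$ is large, and $C,c$ denote positive constants that depend only on the fixed parameters.

### 3.1. The Upper Bounds

Theorems 1 and 2 rest on three lemmas. For an integer $q$, put $L=q^2$ and $R=\lceil n^{1/L}\rceil$, so that $R^L\sim n$. A *node of level $j$* is an interval $\{iR^j+1,\dots,(i+1)R^j\}$ inside the root $\{1,\dots,R^L\}$. Each node of positive level has $R$ children.

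**Lemma 3.** *Assume (H1). Let $0\le\mu<1$, $\epsilon>0$ and $q\ge q_0(r,\epsilon)$. Let $\mathcal G$ be an index set with*
$$\log_2|\mathcal G|\le\tfrac r2\mu^2\log_2^2n+3\log_2n.\tag{1}$$
*For each $g\in\mathcal G$ and each node $I$, let "$I$ is large for $g$" be an event determined by $(Z_i)_{i\in I}$. Suppose that it has probability at most $R^{-5}$ and is empty at level 0.*

*Then, outside an event of probability $O(n^{-1-1/L})$, every $g$ admits a partition of the root into nodes such that:*

*(a) for each $t$, its nodes of level $t$ that are not large have total length at most $n^{\sqrt{\mu^2+(t/L)^2}+\epsilon}$;*

*(b) its large nodes have total length at most $n^{\max\{\mu,\,2/(r+1)\}+\epsilon}$.*

**Lemma 4.** *Assume (H1). Let $0\le\mu<1$ and $\epsilon>0$; the value $\gamma=1$ is allowed here. Let $\mathcal G$ be a family of $[0,1]$-valued functions satisfying (1), with $\mathrm{Var}\sum_{i=1}^mg(Z_i)\le Cmn^{\gamma-1}$ for $m\le n$.*

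*(i) We have*
$$\max_g\Big|\sum_{i\le n}(g(Z_i)-\mathbb Eg)\Big|=O_{a.co.}\big(n^{\max\{\mu,\ \gamma-\zeta,\ 2/(r+1)\}+\epsilon}\big).$$

*(ii) If $0<\tau<\sqrt{1-\mu^2}$ and $\check g$ is the median of the block means of $g$, then*
$$\max_g|\check g-\mathbb Eg|=O_{a.co.}\big(n^{(\gamma-1-\tau)/2+\epsilon}\big).$$

**Lemma 5.** *Assume (H2)–(H4) and let $x\in S_n$. Suppose that $|G-G_x|\le\epsilon_np$ for $h\le h_x$ and $z\le\infty$, where $\epsilon_n(\log n)^{C_0}\to0$. Then*
$$|\mathcal T(G)-F(y|x)|\le C\big(\mathrm{Bias}_n+(\log n)^{C_0}\epsilon_n\big).$$

**Proof of Theorems 1 and 2.** Fix $x\in S_n$. Consider the indicators of the sets $\{D\le h_x,\ D\in J,\ Y\in J'\}$. Here $J$ and $J'$ are empty, the whole line, or open or closed left half-lines ending at quantiles of orders $1/n,2/n,\dots$ of $D$ and $Y$, respectively.

There are $O(n^2)$ such functions. Every indicator $\mathbf 1\{D\le h,Y\le z\}$ with $h\le h_x$ lies between two of them whose expectations differ by at most $2/n$. The union $\mathcal G$ of these families over $S_n$ satisfies (1).

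For $g\in\mathcal G$, conditions (H1) and (H2) give
$$|\mathrm{cov}(g(Z_0),g(Z_m))|\le C\min\{p^{r/a},m^{-r}\}.$$
Splitting the sum at $m=p^{-1/a}$ shows that these covariances sum to $O(p)$. Hence Lemma 4 applies.

Means and medians of means are monotone in $g$. The bounds of Lemma 4, with the first divided by $n$, therefore control $|G-G_x|$ up to an additional $2/n$. In Theorem 1 we have $2/(r+1)\le\gamma/2\le\gamma-\zeta$, so the third exponent in Lemma 4(i) can be dropped. Divide by $p$ and apply Lemma 5. □

**Proof of Lemma 3.** Take $q\ge r+8$. Let $\mathcal A_I$ be the finite $\sigma$-field generated by the largeness events of all nodes contained in $I$, for all $g$.

Split the children of a node into two classes by parity. A *segment* is a set of consecutive members of one class. At a node of level $j$, the $\sigma$-fields of two disjoint segments of one class have mixing coefficient at most $\alpha_j=rC_0R^{-r(j-1)}$.

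*Step 1: regular nodes.* Let $I$ have level $j\ge q$. Apply Lemma 1, with $\xi=R^{-2q-4}$, to each of the at most $R^3$ pairs of adjacent segments. Call $I$ *regular* if all the resulting events $E,E'$ occur. Nodes of level below $q$ are regular by convention. Regularity belongs to $\mathcal A_I$, does not depend on $g$, and fails with probability at most $R^{-2q}$.

Put $\lambda_j=R^{-r(j-q)}$. Suppose that each child $I'$ carries an event of $\mathcal A_{I'}$ of probability at most $P\le R^{-5}$. We claim that, for $\nu\ge1$,
$$\mathbb P(I\text{ is regular and at least }\nu\text{ of these events occur})\le n^CP\lambda_j^{\log_2\nu}.\tag{2}$$

For a segment $J$, let $\Omega_J$ be the intersection of the events $E,E'$ attached to pairs inside $J$. Let $x_h$ be the maximum over $J$ of the probability that $\Omega_J$ and at least $2^h$ of the events in $J$ occur. Then $x_0\le RP$.

A segment with $2^{h+1}$ occurrences splits, at one of at most $R$ places, into two segments with at least $2^h$ occurrences each. Lemma 1 gives
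$$x_{h+1}\le Rx_h\big(x_h+8\alpha_j/\xi\big).$$
Our choice of $q$ ensures $16R\alpha_j/\xi\le\lambda_j$. Thus $y_h=2Rx_h$ satisfies
$$y_0\le1/R,\qquad y_{h+1}\le y_h\max(y_h,\lambda_j).$$
Since $\lambda_j\ge R^{-rL}$, repeated squaring gives $y_h\le\lambda_j$ for $h\ge h_0=\lceil\log_2(rL)\rceil$. Consequently $x_h\le RP\lambda_j^{h-h_0}$ for all $h\ge0$. One parity class contains at least half of the occurrences, and $\lambda_j^{-1}\le n^{2r}$. This proves (2).

*Step 2: crowded nodes.* We define crowded nodes by induction on the level. No node of level below $q$ is crowded. At a node of level $j\ge q$, call a child *suspect* if it contains, or is, either

- an irregular node of level at least $j-q$, or
- a crowded node of level at least $j/r$.

The node is *crowded* if more than $M=2\lceil rL\rceil$ of its children are suspect. We show by induction that
$$\mathbb P(\text{a given node of level }j\text{ is crowded})\le R^{2-r(j-1)}.\tag{3}$$

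By the induction hypothesis, a child is suspect with probability at most
$$qR^{q-1}R^{-2q}+\sum_{\max(q,j/r)\le i<j}R^{j-1-i}R^{2-r(i-1)}\le qR^{-q-1}+LR^{r+1-q}\le R^{-2}.$$
Let $z_h$ be the maximum over segments of the probability of at least $h$ suspects. Decomposing according to the first suspect gives $z_h\le R^{-1}z_{h-1}+R\alpha_j$, and hence $z_h\le R^{-h}+2R\alpha_j$. Taking $h=\lceil rL\rceil$ in both classes proves (3).

Summing (3) over nodes shows that, outside an event of probability $O(R^{-L-r})$, every crowded node has level
$$j<2L/(r+1)+2.\tag{4}$$

*Step 3: the cost of branching.* A *pattern* consists of a level $t<L$, powers of two $\nu_{t+1},\dots,\nu_L\le R$, and a set $\mathcal R$ of levels $j\ge\max(t+2,q)$. We say that $g$ *realizes* the pattern if there is a subtree, extending from the root down to level $t+1$, with these properties:

- all its nodes are large for $g$;
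- its nodes at levels in $\mathcal R$ are regular;
- each of its nodes of level $j\ge t+2$ has at least $\nu_j$ children in the subtree.

The event that a node $I$ heads such a subtree belongs to $\mathcal A_I$. It has probability at most $R^{-5}$, because $I$ must be large. We may therefore apply (2) at the levels in $\mathcal R$, and a union bound over children at the other levels. Writing $\beta_j=\log_R\nu_j\in[0,1]$, we obtain
$$\mathbb P(g\text{ realizes the pattern})\le n^C\,2^{-r(\log_2R)^2\sum_{j\in\mathcal R}(j-q)\beta_j}.$$
There are at most $(\log n)^C$ patterns, and $\log_2R\ge L^{-1}\log_2n$. By (1), outside an event of probability $O(n^{-2})$, every pattern realized by some $g$ satisfies
$$\frac2{L^2}\sum_{j\in\mathcal R}(j-q)\beta_j\le\mu^2+\frac1q.\tag{5}$$

*Step 4: the partition.* Assume (4) and (5), and fix $g$. Descend from the root, stopping at every node that is crowded or not large. The stopped nodes partition the root, and their proper ancestors are large and not crowded. If the root itself is stopped, then it is not large by (4), and there is nothing to prove.

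The *type* of a stopped node records its level, whether it is large, and the levels of its irregular proper ancestors. The number of types is bounded. Consider a type with $\kappa\ge1$ nodes at level $t$, and put $u=t/L$.

Group their parents according to the power of two $\nu$ for which the number of children of this type lies in $[\nu,2\nu)$. Keep the group holding the most children, and call its value $\nu_{t+1}$. At least $\kappa/\{2\nu_{t+1}(1+\log_2R)\}$ parents remain. Repeating this up to the root produces a subtree and numbers $\nu_j$ with
$$\kappa\le(\log n)^C\prod_{j>t}\nu_j.\tag{6}$$
Let $\mathcal R$ consist of the levels $j\ge\max(t+2,q)$ at which the ancestors are regular. Then $g$ realizes this pattern.

Suppose that the ancestors at level $i$ are irregular. For $i<j\le\min(i+q,L)$, every retained child of a retained node of level $j$ is suspect, so $\nu_j\le M$. Hence irregular levels with $\nu_j>M$ are more than $q$ apart, and there are at most $q$ of them. Counting also level $t+1$ and the levels below $q$, we get $\sum_{j\notin\mathcal R}\beta_j\le2q+o(1)$. With (5), this yields
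$$\frac2{L^2}\sum_{j>t}j\beta_j\le\mu^2+\frac8q.$$

For an integer $t'\ge t$, put $e=L^{-1}\sum_{j>t'}\beta_j$. Because $0\le\beta_j\le1$, we have $\sum_{j>t'}j\beta_j\ge\int_{t'}^{t'+Le}v\,dv$. Therefore
$$e^2+2e\,t'/L\le\mu^2+8/q.\tag{7}$$
Take $t'=t$. By (6), the type has total length at most $n^{u+e+o(1)}$. By (7), $(u+e)^2\le\mu^2+u^2+8/q$. This proves (a) for large $q$.

Now suppose that the nodes of the type are large, and hence crowded. The definition of a suspect gives $\nu_j\le M$ for $t<j\le\min(rt,L)$.

If $rt\ge L$, the total length is at most $n^{u+o(1)}$, and (4) gives (b).

If $rt<L$, take $t'=\lfloor rt\rfloor$. The total length is again at most $n^{u+e+o(1)}$, and (7) gives $e^2+2rue\le\mu^2+10/q$. When $u\le2(r-1)e$, it follows that
$$(u+e)^2\le e^2+2rue\le\mu^2+10/q.$$
Otherwise, since $u<1/r$ and $r\ge3$,
$$u+e<\frac{2r-1}{2r(r-1)}\le\frac2{r+1}.$$
This proves (b). □

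**Proof of Lemma 4.** (i) Call $I$ large for $g$ if
$$\Big|\sum_{i\in I,\,i\le n}(g(Z_i)-\mathbb Eg)\Big|>R^3\max(1,|I|n^{\gamma-1})^{1/2}.$$
By Chebyshev's inequality, this has probability at most $CR^{-6}\le R^{-5}$. It is impossible at level 0.

Sum over the partition of Lemma 3, bounding the contribution of each large node by its length. Up to an arbitrarily small loss in the exponent, the other nodes of level $t=uL$ contribute at most $n^{f(u)}$, where
$$f(u)=\tfrac12(u+\gamma-1)_++\min\{1,\sqrt{\mu^2+u^2}\}-u.$$
Put $u_*=\sqrt{1-\mu^2}$. The function $f$ is convex on $[0,u_*]$ and decreasing on $[u_*,1]$. Moreover,
$$f(0)=\mu,\qquad f(u_*)=\max\{1-u_*,\gamma-\zeta\},\qquad 1-u_*\le\mu.$$
Thus $\max f=\max\{\mu,\gamma-\zeta\}$, which proves (i).

(ii) Call a block *deviant* if its mean differs from $\mathbb Eg$ by more than $R^3(n^{\gamma-1}/m_n)^{1/2}$. This has probability at most $CR^{-6}$.

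Call a node *long* if $|I|\ge Rm_n$. Declare it large if it is long and contains more than $|I|/(4m_n)$ deviant blocks. Markov's inequality verifies the hypothesis of Lemma 3.

Choose $q$ large and the $\epsilon$ of Lemma 3 small. Since $\mu^2+\tau^2<1$, the nodes of the partition that are large or not long have total length $o(n)$. Their union contains $o(n/m_n)$ blocks.

The remaining nodes contain at most $R^L/(4m_n)$ deviant blocks. At most $2R^L/(Rm_n)$ blocks straddle their endpoints. Hence fewer than half of all blocks are deviant, and the median satisfies the required bound. □

**Proof of Lemma 5.** The hypothesis and (H2) give $\hat h\le h_x$ and $\phi_x(\hat h)\ge p/2$. Let $\bar e_j,\bar s_j$ be computed from $G_x$ at the radius $\hat h$. These quantities are bounded, and integration by parts gives $|e_j(z)-\bar e_j(z)|\le C\epsilon_n$ for all $z\le\infty$.

By (H4), for $j=0,1$,
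$$\bar e_j(z)=F(z|x)\bar s_j+c_{zx}\hat h\,\bar s_{j+1}+O(\Delta_n).$$
The slope cancels in $\bar s_2\bar e_0-\bar s_1\bar e_1$. By (H3), the integrand defining $\mathcal T(G)$ is therefore within $C(\log n)^{C_0}(\epsilon_n+\Delta_n)$ of $F(y-\ell v|x)$. Integration against $dH(v)$ adds at most $C\ell^b$. □

### 3.2. The Lower Bounds

Both parts of Theorem 3 use one hidden renewal process. Fix $r'>1$, integers $3\le w<T$, and laws $P_0,P_+,P_-$ on $\{-1,0,1\}$, with $P_0$ of full support. Put
$$\Gamma=\max_\pm\Big(\sum_iP_\pm(i)^2/P_0(i)\Big)^w,\qquad \Lambda(u)=2^{-(r'/2)\log_2^2u}.$$
For $0<\eta\le T^{-2r'-1}/\Gamma$, define
$$Q(u)=\eta\min\{1,\Lambda(u)/\Lambda(w)\}\quad(1\le u\le T),\qquad Q(T+1)=0.$$

Tile $\mathbb Z$ by the stationary concatenation of independent *words*. With probability $1-\eta$, a word is a *blank* of length one. With probability $\pi(W)=Q(W)-Q(W+1)$, it is a *run* of length $W$, carrying a fair random sign. Given the words, draw letters $U_t$ independently, from $P_0$ on blanks and from $P_\pm$ on runs of sign $\pm$.

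**Lemma 6.** *The stationary sequence $(U_t)$ satisfies*
$$\rho(m)\le C(m\vee w)^{-r'}\log(m\vee w),$$
*where $C$ depends only on $r'$.*

**Proof.** The mean word length $\overline W$ lies in $[1,1+T\eta]$. A given time belongs to a run with probability at most $T\eta\le T^{-2r'}$.

Suppose first that $m>T$. The sign and remaining length of the current word form a Markov chain. From any state, this chain is blank $T$ steps later with probability at least $1-T\eta$. Hence $\varphi(m)\le(T\eta)^{\lfloor m/T\rfloor}$. Lemma 2 gives $\rho(m)\le2T^{-r'\lfloor m/T\rfloor}\le Cm^{-r'}$.

Now let $m\le T$. Take centered functions $f$ of $(U_t)_{t\le0}$ and $f'$ of $(U_t)_{t\ge m}$, each of variance one.

Put $\Sigma=0$ if time 0 is blank. Otherwise put $\Sigma=(u,\varsigma)$, where the run covering 0 has sign $\varsigma$ and contains $u$ times $t\le0$. Define $\Sigma'$ symmetrically at time $m$, counting the times $t\ge m$. Then $\mathbb P(\Sigma=(u,\varsigma))=Q(u)/(2\overline W)$, and likewise for $\Sigma'$. Conditioning on the words that meet $[0,m]$ shows that
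$$\mathbb Eff'=\mathbb E\,\bar f(\Sigma)\bar f'(\Sigma'),\qquad\text{where }\bar f(\Sigma)=\mathbb E[f|\Sigma],\quad \bar f'(\Sigma')=\mathbb E[f'|\Sigma'].$$

*Times 0 and $m$ not in the same run.* By Cauchy–Schwarz, $\mathbb E|\bar f|\mathbf 1_{\Sigma\ne0}\le T^{-r'}$. Centering then gives $|\bar f(0)|\le2T^{-r'}$. The same bounds hold for $\bar f'$. Thus the event that $\Sigma=0$ or $\Sigma'=0$ contributes $O(T^{-r'})$.

Given $\Sigma$, the probability that a different run produces $\Sigma'=(v,\varsigma)$ is at most
$$\sum_{t=1}^m\tfrac12\pi(m-t+v)\le\tfrac12Q(v)\le2\,\mathbb P(\Sigma'=(v,\varsigma)).$$
Different runs therefore contribute $O(T^{-2r'})$.

*A bound for short ages.* Let $u\le w$. With probability at least $1/2$, the times $-u+1,\dots,0$ are all blank. Given this event, the past letters have law $\Pi\otimes P_0^{\otimes u}$, where $\Pi$ is the law of the letters preceding a word boundary. Given $\Sigma=(u,\varsigma)$, their law is $\Pi\otimes P_\varsigma^{\otimes u}$. Cauchy–Schwarz gives $\bar f(u,\varsigma)^2\le2\Gamma$.

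Put $\omega(u)=1/(T\Gamma)$ for $u\le w$, and $\omega(u)=Q(u)$ for $u>w$. Then
$$\sum_{u,\varsigma}\omega(u)\bar f(u,\varsigma)^2\le8,$$
and the same holds for $\bar f'$.

*Times 0 and $m$ in the same run.* A configuration $(u,v,\varsigma)$ has probability $\pi(W)/(2\overline W)$, where $W=u+v+m-1$. Cauchy–Schwarz, applied for each fixed $W$, bounds the total contribution by
$$C\sum_{W=m\vee w}^T\frac{\pi(W)}{Q(W)}\ \max_{u+v\le W}\frac{Q(W)}{\sqrt{\omega(u)\omega(v)}}.$$
If $\min(u,v)\le w$, the last ratio is at most $\sqrt{\eta T\Gamma}\le T^{-r'}$. If $u,v>w$, concavity of $\log^2$ on $[3,\infty)$ bounds it by
$$\Lambda(W)/\Lambda(W/2)=2^{r'/2}W^{-r'}.$$
Finally, $\pi(W)/Q(W)\le C(\log W)/W$ for $w\le W<T$, and this quotient equals one at $W=T$. Summing over $W$ completes the proof. □

**Proof of Theorem 3.** *The common construction.* Choose $0<\mu'<\mu$ and $r'>r$ with $r'\mu'^2<r\mu^2$. Put
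$$N=\big\lfloor2^{(r/2)\mu^2\log_2^2n}\big\rfloor,\qquad \eta=e^{-(\log n)^{3/2}},\qquad \theta=1/\log n,\qquad P_0(\pm1)=3p.$$
In each part we choose $w\to\infty$, $T\le n$ and mirror-image laws $P_\pm$, in such a way that Lemma 6 applies and
$$\log_2^2T-\log_2^2w=(\mu'^2+o(1))\log_2^2n.$$
Let $\pi_n$ be the probability that a positive run occupies exactly $\{1,\dots,T\}$ and that all times in $(T,n]$ are blank. Then $\pi_n=Q(T)(1-\eta)^{n-T}/(2\overline W)$, so
$$N\pi_n\to\infty.\tag{8}$$

Take independent copies $U^1,\dots,U^N$ of the letter process. Independently, take i.i.d. variables $Y_t$ uniform on $[-1,1]$ and $V_t$ uniform on $[1,3/2]$. Let $\sigma_t=1$ if $Y_t\le0$, and $\sigma_t=-1$ otherwise.

Choose nonnegative $\psi_0,\dots,\psi_N\in C[0,1]$ of norm one with disjoint supports. Define
$$X_t=\theta\Big(V_t\psi_0+\sum_{j=1}^N\sigma_tU_t^j\psi_j\Big),\qquad x_j=2\theta\psi_j,\qquad S_n=\{x_1,\dots,x_N\}.$$
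Call this law $\mathbb P_0$. We have
$$d(X_t,x_j)=\theta V_t\ \text{ if }U_t^j=\sigma_t,\qquad d(X_t,x_j)\ge2\theta\ \text{ otherwise}.\tag{9}$$

We check the conditions, of which (H5) holds by the choice of $N$.

- Lemmas 2 and 6 give $\sum m^a\alpha(m)\le Cw^{r-r'}\log w\to0$, so (H1) holds.
- With $h_x=3\theta/2$, we have $\phi_x(h_x)=3p+O(n\eta)$ and $\Psi_x(h_x)\le9p^2+O(n\eta)$. This gives (H2).
- Inside this ball, $D/\theta$ is uniform on $[1,3/2]$. The inequality $\phi_x(h)\ge p/2$ forces $h/\theta\ge17/16$. By compactness, the determinant in (H3) is bounded away from zero.
- Each $U_t^j$ is symmetric, so $X_t$ is independent of $Y_t$. Thus (H4) holds with $\Delta_n=0$ and $F(0|x)=1/2$.

*Part (i).* Take
$$T=n,\qquad w=\big\lfloor n^{\sqrt{1-\mu'^2}}\big\rfloor,\qquad \delta=(6pw)^{-1/2}=n^{-\zeta(\mu')+o(1)},$$
$$P_\pm(1)=3p(1\pm\delta),\qquad P_\pm(-1)=3p(1\mp\delta).$$
Then $\delta\to0$ polynomially, and $\Gamma=(1+1/w)^w\le3$.

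Let $\mathbb P_j$ be obtained by replacing $U^j$ with an i.i.d. sequence of law $P_+$. The verification of (H1)–(H3) is unchanged. Under $\mathbb P_j$, the variables $\sigma_tU_t^i$, $i\ne j$, are independent of $(Y_t,U_t^j)$. Hence
$$\mathbb P_j(Y_t\le z\mid X_t)=F_0(z)+\tfrac\delta2\,\sigma_tU_t^j\,(1-|z|)_+,$$
where $F_0$ is the uniform distribution function on $[-1,1]$.

Extend this CCDF to every curve $x$ by replacing $\sigma_tU_t^j$ with $x(t_j)/\theta$ truncated to $[-1,1]$, where $\psi_j(t_j)=1$. The extension is Lipschitz in both arguments, with constant at most one.

On the ball of radius $h_x$ around $x_j$, we have $\sigma_tU_t^j=1$. On the ball around $x_i$, $i\ne j$, this variable has conditional mean zero given the distance. So (H4) holds with $\Delta_n=0$, and $F(0|x_j)=(1+\delta)/2$.

Let $L_j$ be the likelihood ratio of $P_+^{\otimes n}$ with respect to the law of $(U_1^j,\dots,U_n^j)$ under $\mathbb P_0$. The latter law dominates $\pi_nP_+^{\otimes n}$, so $L_j\le1/\pi_n$. Under $\mathbb P_0$, the $L_j$ are independent with mean one. By (8),
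$$\mathrm{Var}\Big(N^{-1}\sum_jL_j\Big)\le\frac1{N\pi_n}\to0.$$
The laws of the sample under $\mathbb P_0$ and under $N^{-1}\sum_j\mathbb P_j$ are therefore at total variation distance $o(1)$.

Given any estimator, consider the event $\{\max_j|\hat F(0|x_j)-1/2|\ge\delta/4\}$. On this event, the error under $\mathbb P_0$ is at least $\delta/4$. On its complement, the error under every $\mathbb P_j$ is at least $\delta/4$. So one of these laws gives such an error with probability at least $1/2-o(1)$. Taking $\mu'$ close to $\mu$ proves (i).

*Part (ii).* Require also $\gamma/2<\mu'\le\gamma$. Let $P_\pm$ be the point masses at $\pm1$, and take
$$w=\lceil\log\log n\rceil,\qquad T=\lfloor n^{\mu'}\rfloor.$$
Here $\Gamma=(3p)^{-w}$, so Lemma 6 applies. Note that $\sqrt k\ll T\le k$.

By (8), with probability tending to one, some coordinate $j$ has the word configuration that defines $\pi_n$. Condition on all the words and on all $|Y_t|$, and take the first such $j$. Put $\mathcal N=\{t\le n:U_t^j=\sigma_t\}$.

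Membership is independent across times. For $t\le T$, we have $t\in\mathcal N$ exactly when $\sigma_t=1$. For $t>T$, membership has probability $3p$ and is independent of $\sigma_t$. Hence $2k\le|\mathcal N|\le4k$ with probability tending to one. By (9), the $k$ nearest neighbors of $x_j$ then lie in $\mathcal N$.

The bandwidth $\ell$ depends only on the $|Y_t|$ and tends to zero in probability. By symmetry of $H$,
$$H(-Y_t/\ell)=\tfrac12+\sigma_t\chi_t,\qquad \chi_t=H(|Y_t|/\ell)-\tfrac12\in[0,\tfrac12].$$
With probability tending to one, $\sum_{t\le T}\chi_t\ge T/12$. The sum $\sum_{t\in\mathcal N}\sigma_t\chi_t$ then has conditional mean at least $T/24$ and conditional variance $O(k)$. So, with probability tending to one, the average of $H(-Y_t/\ell)$ over $\mathcal N$ exceeds $1/2+cT/k$.

It remains to compare this average with
$$\widetilde F(0|x_j)=\sum_{t\in\mathcal N}W_tH(-Y_t/\ell).$$
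Given $\mathcal N$, the local linear weights $W_t$ depend only on the i.i.d. variables $V_t$. They are exchangeable, independent of the responses, and sum to one. By the Glivenko–Cantelli theorem, the empirical determinant stays bounded away from zero. Hence $\max|W_t|\le C/k$ with probability tending to one.

Given their multiset, the weights are assigned by a uniform random permutation. The weighted sum then has the plain average as its mean, and variance at most $\sum W_t^2\le C/k$. Since $T\gg\sqrt k$, we conclude that
$$\widetilde F(0|x_j)-\tfrac12\ge cT/k$$
with probability tending to one. Take $\mu'$ close to $\mu$ if $\mu\le\gamma$, and $\mu'=\gamma$ otherwise. □

## 4. Discussions and Comments

### 4.1. When the $k$NN-LLM Estimator Is Optimal

The two exponents have different causes. A weak drift lasting through the whole sample imitates a real signal and defeats every estimator. A short burst of strongly biased neighbors distorts an average but not a median of blocks.

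**Corollary 1.** *Let $\gamma\ge4/(a+2)$, $\Delta_n=0$, $b=1$ and $l\le\sqrt n$. Restrict $\mathcal P_n$ to responses with density at least $1/4$ on $[y-1/2,y+1/2]$. Put*
$$\mu_*=\frac{2+2\gamma-\sqrt{4-2\gamma-\gamma^2}}5.$$
*For $\mathcal F=C[0,1]$ and $y=0$, the worst-case errors are as follows, up to factors $n^{\pm\epsilon}$.*

| Range | $k$NN-LLM estimator | Minimax, attained by block medians |
|---|---|---|
| $0<\mu\le\mu_*$ | $n^{-\zeta}$ | $n^{-\zeta}$ |
| $\mu_*<\mu<\gamma$ | $n^{\mu-\gamma}$ | $n^{-\zeta}$ |
| $\gamma<\mu<\sqrt{2\gamma-\gamma^2}$ | does not tend to zero | $n^{-\zeta}$ |

**Proof.** Apply Lemma 4(i), with $\gamma=1$ and $\mu=0$, to the indicator of one interval centered at $y$. This gives $\ell=O_{a.co.}(n^{-1/2+\epsilon})$, so the bias is negligible. The laws used in Theorem 3 meet the density restriction.

The function $\mu-\gamma+\zeta(\mu)$ is concave, negative at 0 and positive at $\gamma$. Its zero in this interval is $\mu_*$. Since $\zeta(\mu_*)<\gamma/2$, we have $\mu_*>\gamma/2$. Now apply Theorems 1–3. □

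For example, let $\gamma=4/5$ and $a\ge3$, so that $\mu_*\approx0.455$. At $\mu=3/5$, the two errors are $n^{-1/5}$ and $n^{-3/10}$.

### 4.2. On the Scope of the Lower Bounds

The laws in Theorem 3 are even polynomially $\rho$-mixing, and their CCDFs are Lipschitz. The curves $x_j$ can be placed in the support by giving them total mass $n^{-2}$. This changes the sample only with probability at most $1/n$.

Part (i) concerns the situation for which local linear fitting is intended, where the error $\Delta_n$ of the linear approximation is much smaller than the Hölder bound $h_x^{b_1}$. We do not claim that $\zeta$ is the minimax exponent for a Hölder class alone.

### 4.3. Some Particular Cases

- **Sets below the critical scale.** Let $\gamma\ge4/(a+2)$. If $\log|S_n|=o(\log^2n)$, Theorem 1 applies with every small $\mu>0$. The stochastic error is then $O_{a.co.}(k^{-1/2}n^\epsilon)$, so the pointwise exponent extends to any polynomial number of curves and beyond. By Theorem 3(i), no estimator keeps this exponent throughout the model once $\mu>0$.

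- **Infinite sets of curves.** The upper bounds also apply to sets with entropy of order $\log^2(1/\delta)$, when the constant is small enough.

**Corollary 2.** *Assume (H1), and let (H2)–(H4) hold on a set $S$. Suppose that the functions $\phi_x$, $x\in S$, are $C_0$-Lipschitz and that an $n^{-3/2}$-net of $S$ satisfies (H5). Then Theorems 1 and 2 hold with the supremum over $S$. In particular, they cover a query curve in $S$ that depends arbitrarily on the data.*

**Proof.** Put $\delta=n^{-3/2}$, so that $\delta\le p^{r/a}$. At a net point $x'$, use the radius $\delta+\sup\{h_x:x\in S,\ d(x,x')\le\delta\}$. The resulting ball lies in some $B(x,h_x+3\delta)$, so it satisfies the upper bounds in (H2) with a larger constant. The bounds on $|G-G_{x'}|$ therefore hold up to this radius. The inclusions
$$B(x',h-\delta)\subset B(x,h)\subset B(x',h+\delta)$$
transfer them to $x$, at a cost $O(\delta)$. Apply Lemma 5. □

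## 5. Conclusions and Perspectives

Under (H1)–(H5), and in the ranges stated above, we have found both the worst-case exponent of the $k$NN-LLM estimator and the best exponent of any estimator. They agree up to $\mu_*$, and beyond it block medians give a polynomial improvement. The factors $n^{o(1)}$ remain undetermined. Our choice of block length also uses the mixing exponent $a$, and we leave open whether it can be made from the data.
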